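# Tight Bounds for Approximate Multilabel Recovery with Linear Codes and Low-Overlap Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Group testing reduces a multilabel problem with $d$ labels and $k$-sparse label vectors to $m$ binary problems. If about $L$ wrong labels are tolerated in the worst case, random groups achieve $m=O(k^2\log(d/k)/L)$. The published lower bounds are smaller by a logarithmic factor, and for exact recovery Reed–Solomon codes can gain this factor. We show that the gain disappears for approximate recovery. Suppose that $L$, $k/L$ and $d/k$ exceed a large fixed power of $\log d$, and that $m\le d/2$. Then the Kautz–Singleton matrix of every linear code needs $m\ge(1/4-\varepsilon)k^2\log(d/k)/L$. The same holds for every matrix in which two different tests share at most an $L/(k^2\,\mathrm{polylog}\,d)$ fraction of the labels. For linear codes whose alphabet size $q$ exceeds $k$ by a slowly growing factor, and under slightly stronger size conditions, we obtain the sharp constant. The code length must be at least $(1-\varepsilon)k\log(d/k)/(L\log(q/k))$, which random codes attain. Matrices with heavily overlapping tests are not covered.

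## 1. Introduction

In multilabel classification, each instance carries a label vector $y\in\{0,1\}^d$. In large problems this vector has at most $k\ll d$ ones. Ubaru & Mazumdar (2017) proposed to exploit this sparsity by group testing, in a method called MLGT. An $m\times d$ binary matrix $A$ defines $m$ groups of labels. One binary classifier per group predicts whether the instance has a label in that group, and $y$ is decoded from the $m$ answers. They recommended matrices built from Reed–Solomon codes and expander graphs, and noted that tolerating a few wrong labels reduces $m$ substantially. We ask how far $m$ can be reduced, and whether codes reduce it further than random groups do.

For exact recovery, codes can be better. If $k=d^\theta$ with $0<\theta<1/2$ fixed, the Reed–Solomon construction of Kautz & Singleton (1964) uses $O(k^2)$ tests, while the random construction uses order $k^2\log d$.

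Recovery up to about $L$ errors is governed by list-disjunct matrices, also called superimposed list-decoding codes (D'yachkov & Rykov, 1983; De Bonis et al., 2005; D'yachkov et al., 2014). Random matrices achieve $m=O(k^2\log(d/k)/L)$. When $k^2/L$ is small compared with $d$, the known lower bounds have order

$$\frac{k^2}{L}\cdot\frac{\log(d/L)}{\log(k^2/L)}\qquad\text{and}\qquad \frac{k^2}{L}\cdot\frac{\log(d/k)}{\log(k/L)}.$$

The first is from Ngo et al. (2011); see also Mazumdar & Pal (2021, Lemma 6). The second is due to Chlebus & Kowalski (2005), for the closely related selectors. When $k/L$ is a power of $d$, both are only of order $k^2/L$.

For codes there are also Singleton-type bounds on list recovery, which are essentially tight over very large alphabets (Goldberg et al., 2024; Brakensiek et al., 2026). They lose a logarithm when the alphabet size is close to $k$, as it is in group testing. The optimality of the Kautz–Singleton construction for a *random* label vector (Inan et al., 2019; Tran & Scarlett, 2026) does not address the worst case.

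**Results.** We remove the logarithmic gap for all linear codes, and more generally for all matrices whose tests have small pairwise overlaps. Throughout, $m\le d/2$, and $L$ and $d/k$ are at least a large power of $\log d$.

- If $k/L$ is also this large, such matrices need $m\ge(1/4-\varepsilon)k^2\log(d/k)/L$ (Theorem 1 and Corollary 1). This is within a factor 11 of the random construction. It covers Reed–Solomon codes with any evaluation points and algebraic-geometric codes.
- If $k=d^\theta$ with $0<\theta<1$ fixed, the bound for linear codes holds up to $L=k/4$, with a constant depending on $\theta$. Tolerating $\delta k$ errors then costs order $k\log d/\delta$ tests.
- If the alphabet size exceeds $k$ by a slowly growing factor, no linear code beats a random code even in the leading constant (Theorem 2, which needs slightly stronger size conditions).

Theorem 3 turns the first bound into matching bounds on the Hamming loss of MLGT when some classifiers err.

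**Approach.** We must find $L$ columns that are covered by $k$ others. Pigeonhole arguments prescribe the ones that each covering column must contain, and each prescribed one costs a logarithm. We prescribe nothing. At each step we draw a column that happens to contain many of the ones not yet covered.

This is a version of the semi-random method (Rödl, 1985; Pippenger & Spencer, 1989). Our reweighting follows Ford et al. (2018), and we equalize survival probabilities by artificial deletions, as do Alon et al. (1997). The general covering theorems for large edges (Alon et al., 2003; Ford et al., 2018) require codegrees exponentially small in the edge size. We avoid this requirement by also capping the probability that any two ones are deleted together. The uncovered set is then almost independent by construction, and errors do not compound between steps.

**Limitations.** We do not close the gap for arbitrary matrices, or for $k$ smaller than a power of $\log d$. The results are asymptotic, and the exponents are not optimized.

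## 2. Preliminaries

**Group testing.** Logarithms are natural. The rows of $A$ are *tests*, which we view as sets of labels. A column is viewed as the set of rows in which it has a one. The outcome vector $A\vee y$ is the coordinate-wise OR of the columns selected by $y$.

**Definition 1** (List disjunctness). *A row separates a set $T$ of columns from a set $S$ if it has a one in some column of $T$ and in no column of $S$. The matrix $A$ is $(k,L)$-list-disjunct if such a row exists for all disjoint $S,T$ with $|S|\le k$ and $|T|=L$.*

If no row separates $T$ from $S$, then the label sets $S$ and $S\cup T$ give the same outcomes.

**Definition 2** (Overlap). *The matrix $A$ has overlap at most $\lambda$ if any two tests that differ as sets share at most $\lambda d$ labels.*

Independent random tests of density $1/k$ have overlap about $1/k^2$. Much denser tests are of no use.

**Lemma 1.** *Let $m\le d$ and $\ell\ge\log d$. Some set of at most $\lceil 2k/\ell\rceil$ columns meets every test that has more than $d\ell^2/k$ labels.*

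*Proof.* This many independent uniform columns miss a given such test with probability at most $e^{-2\ell}\le d^{-2}$. □

## 3. A Lower Bound for MLC via Group Testing

**Theorem 1.** *For every $\varepsilon>0$ there is a $C$ such that the following holds for $d\ge C$ and $\ell=\log d$. Let $A$ be a $(k,L)$-list-disjunct matrix with $m\le d/2$ rows and overlap at most $\lambda$. Put $\Lambda=\max\{1,\lambda k^2\}$, and suppose that $d\ge k\ell^C$ and $\Lambda\ell^C\le L\le k/4$. Then*

$$m\ \ge\ \Big(\frac14-\varepsilon\Big)\frac{k^2D^*}{L},\qquad D^*=\begin{cases}\log(d/k)&\text{if } L\le k/\ell^C,\\ \min\{\log(d/k),\ \log(L/\Lambda)\}&\text{otherwise.}\end{cases}$$

Nothing is assumed about the row or column weights. Two tests may overlap $L/\ell^C$ times more than independent tests of density $1/k$ would. Some lower bound on $L$ is necessary, since for $k=d^\theta$ with $\theta<1/2$ Reed–Solomon codes violate the conclusion whenever $L=o(\log d)$.

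The proofs of this theorem and of Theorem 2 are in the supplementary material.

## 4. Constructions

### 4.1. Random Constructions

We record the standard upper bounds for comparison.

**Proposition 1.** *Let $2\le k\le d/2$ and $L\le k$. Let the entries of $A$ be independent, each equal to one with probability $1/k$.*

*(a) If $m\ge200k^2\log(ed/k)/L$, then with probability at least $1-(ed/k)^{-k}$ every pair $S,T$ in Definition 1 is separated by more than $mL/(16k)$ rows.*

*(b) If $L=o(k)$ and $k=o(d)$, then $m=(e+o(1))k^2\log(d/k)/L$ rows suffice for $A$ to be $(k,L)$-list-disjunct with high probability.*

*Proof.* We may take $|S|=k$. A row separates a given pair with probability $p=(1-1/k)^k(1-(1-1/k)^L)\ge L/(8k)$. In (a), the Chernoff bound gives failure probability at most $e^{-mL/(64k)}$ for each of at most $(ed/k)^{2k}$ pairs. In (b), $p=(1-o(1))L/(ek)$ and there are $(d/k)^{(1+o(1))k}$ pairs. □

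For $m\le d$, the Chernoff bound also shows that this matrix has overlap at most $6/k^2+(\log d)^2/d$ with high probability. It therefore lies in the class of Theorem 1 when $L$ and $dL/k^2$ exceed a suitable power of $\log d$.

### 4.2. Concatenated code based constructions

Consider a $q$-ary code of length $n$ with $d$ codewords. Its Kautz–Singleton matrix has a column for each codeword $c$, and a test $\{c:c_i=\alpha\}$ for each coordinate $i$ and symbol $\alpha$. Thus $m=nq$. A *linear code* is a subspace of $\mathbb F_q^n$. We discard coordinates that are identically zero.

**Proposition 2.** *The Kautz–Singleton matrix of a linear code has overlap at most $1/q^2$.*

*Proof.* Each test is an affine hyperplane of the code. Two different affine hyperplanes are disjoint or meet in codimension two. □

**Corollary 1.** *For every $\varepsilon>0$ there is a $C$ such that the following holds for $d\ge C$ and $\ell=\log d$. Suppose that the Kautz–Singleton matrix of a linear code is $(k,L)$-list-disjunct, with $m\le d/2$, $d\ge k\ell^C$ and $\ell^C\le L\le k/\ell^C$. Then*

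$$m\ge\Big(\frac14-\varepsilon\Big)\frac{k^2}{L}\log\frac dk .$$

*For $k/\ell^C<L\le k/4$, the same holds with $\min\{\log(d/k),\log L\}$ in place of $\log(d/k)$.*

*Proof.* If $q<k/\ell^2$, Lemma 1 gives at most $k$ columns that meet every test, so the matrix is not list-disjunct. Otherwise $\Lambda\le\ell^4$ by Proposition 2. Apply Theorem 1 with $\varepsilon/2$ and enlarge $C$. □

For a somewhat larger alphabet we obtain the sharp constant.

**Theorem 2.** *For every $\varepsilon>0$ there is a $C$ such that the following holds. Consider a linear code with $q\ge Ck$ and $nq\le d/2$, and put $\ell=(q/k)\log d$. Suppose that $\ell^C\le L\le k/\ell^C$ and $\log(d/k)\ge C\log^2\ell$. If its Kautz–Singleton matrix is $(k,L)$-list-disjunct, then*

$$n\ \ge\ (1-\varepsilon)\frac{k\log(d/k)}{L\log(q/k)}.$$

A code with independent uniform symbols attains this length up to a factor $1+o(1)$. Indeed, a given pair $S,T$ is unseparated with probability at most $(k/q)^{nL}$, and there are $(d/k)^{(1+o(1))k}$ pairs.

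In coding terms, every shorter linear code admits lists of at most $k$ symbols, one list per coordinate, that are consistent with at least $k+L$ codewords. The pigeonhole argument gives this conclusion only with $\log q$ in place of $\log(q/k)$.

## 5. Error Analysis

Let $\Delta(A,t)$ be the smallest worst-case Hamming loss of any decoder. The worst case is over all $k$-sparse $y$ and all predicted vectors $\hat z$ within distance $t$ of $A\vee y$. Thus at most $t$ classifiers err.

**Theorem 3.** *For every $0<\varepsilon<1/8$ there is a $C$ such that the following holds for $d\ge C$ and $\ell=\log d$. Let $k\ell^C\le m\le\min\{k^2/\ell^C,\ d/2\}$ and $t\le m/2$.*

- *With high probability, the random matrix of Proposition 1 satisfies*
$$\Delta(A,t)\le\frac{400k^2\log(ed/k)+64kt}{m}.$$
- *Every matrix with overlap at most $1/(m\ell^C)$, and the Kautz–Singleton matrix of every linear code, satisfies*
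$$\Delta(A,t)\ge\max\Big\{\Big(\frac18-\varepsilon\Big)\frac{k^2\log(d/k)}m,\ \ \frac{kt}m-\frac12\Big\}.$$

*Proof.* For the upper bound, put $L=\lceil(200k^2\log(ed/k)+32kt)/m\rceil$. If $L>k$, output zero. Otherwise output any $k$-sparse $\hat y$ whose outcomes are within distance $t$ of $\hat z$. The outcomes of $y$ and $\hat y$ differ in at most $2t\le mL/(16k)$ rows. By Proposition 1(a), neither vector has $L$ labels outside the other. So the loss is at most $2(L-1)$.

For the first lower bound, put $L=\lfloor(1/4-\varepsilon)k^2\log(d/k)/m\rfloor$. Then $k^2/m\le L\le k\ell^{1-C}$. For large $C$, Theorem 1 or Corollary 1, applied with $\varepsilon/2$ and sparsity $k-L$, shows that $A$ is not $(k-L,L)$-list-disjunct. Hence two $k$-sparse vectors at distance $L$ have the same outcomes, and the loss is at least $L/2$.

The second lower bound is of a known kind (Cheraghchi, 2009). Take any $k$ labels and delete $L=\lfloor2kt/m\rfloor$ of them at random. Each outcome changes with probability at most $L/k$, so some deletion changes at most $2t$ outcomes. One vector $\hat z$ is then consistent with both label sets, and the loss is at least $L/2$. □

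In this range, random groups give loss $O((k^2\log(d/k)+kt)/m)$, and no linear code improves on this by more than a constant factor, whatever decoder is used. Whether a matrix with strongly overlapping tests can do so is left open.

# Supplementary material

## A. Proofs of Theorems 1 and 2

We prove the two theorems together. Fix $0<\varepsilon\le1/20$ and put $D=\log(d/k)$. The parameters are as follows.

- For Theorem 1, let $M=(1-10\varepsilon)k^2D^*/(4L)$, $w=k\ell^3/L$ and $\sigma=2$.
- For Theorem 2, let $Q=q/k$, $w=(1-10\varepsilon)kD/(L\log Q)$, $M=wq$ and $\sigma=1+\varepsilon$. Here $\Lambda=1$ by Proposition 2.

We assume $m\le M$ and show that $A$ is not $(k,L)$-list-disjunct. This proves both theorems after rescaling $\varepsilon$. In both cases

$$\ell\ge\log d,\quad \frac{k^2}L\le M\le\frac{k^2\ell}{4L},\quad w\le\frac{k\ell^3}L,\quad d\ge k\ell^C,\quad \Lambda\ell^C\le L\le \frac k4 .$$

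Put $G=\ell^{8/\varepsilon}$. We take $C$ large in terms of $\varepsilon$, so that $\ell$ is large and $G\ell^{-\varepsilon C}\le\ell^{-100}$. Asymptotic notation refers to $\ell\to\infty$. Empty rows and repeated copies of rows are deleted at the start.

### A.1. Preparing the matrix

**Dense rows and reserve columns.** Call a row *dense* if it has more than $d\ell^2/k$ ones. Let $S_0$ be the set from Lemma 1. It covers the dense rows, which we now ignore.

For each row, choose one column containing it. These *reserve* columns number at most $d/2$.

Let $V_0$ consist of the columns of weight at most $w$ that are neither reserve columns nor in $S_0$. In Theorem 1 the average weight is at most $M\ell^2/k\le w/4$. In Theorem 2 every weight is at most $w$. In both cases $|V_0|\ge d/5$.

**Large intersections.** For $s\in V_0$, let $A_s$ initially be its set of non-dense rows. While another column of the original matrix contains at least $\ell^4$ rows of $A_s$, remove these rows from $A_s$ and call that column a *helper* of $s$. Each $s$ gets at most $w/\ell^4$ helpers. Afterwards $|A_s\cap A_{s'}|\le\ell^4$ for $s\ne s'$.

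**Balancing.** This step is similar to the optimality condition of Kiefer & Wolfowitz (1960). For nonempty $V\subseteq V_0$, let $p_j(V)$ be the fraction of $s\in V$ with $j\in A_s$. Put

$$\eta=\frac1{k\ell^3},\qquad \Phi(V)=\sum_j\log\Big(1+\frac{p_j(V)}\eta\Big).$$

Since $\sum_jp_j(V)\le w$, concavity gives $0\le\Phi(V)\le M\log(1+w/(M\eta))\le7M\log\ell$.

Choose $V$ to minimize $\Phi(V)-\varepsilon M\log|V|$, and write $v=|V|$ and $p_j=p_j(V)$. Comparison with $V_0$ gives $v\ge|V_0|\ell^{-7/\varepsilon}\ge d/G$.

Deleting $s$ from $V$ changes $p_j$ by $(p_j-\mathbf 1[j\in A_s])/(v-1)$. Minimality and concavity therefore give

$$-\frac{\varepsilon M}{v-1}\le\Phi(V\setminus\{s\})-\Phi(V)\le\frac1{v-1}\Big(M-\sum_{j\in A_s}\frac1{p_j+\eta}\Big).$$

So the last sum is at most $(1+\varepsilon)M$ for every $s\in V$.

**Rare rows.** Finally, remove from every $A_s$ the *rare* rows, those with $p_j<1/(k\ell^2)$. A uniform $s\in V$ loses at most $M/(k\ell^2)\le k/(L\ell)$ rows on average. The remaining rows satisfy $\eta\le p_j/\ell$.

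For a set $J$ of remaining rows, let $p_J$ be the fraction of $s\in V$ with $J\subseteq A_s$. For remaining rows $i\ne j$ and for $s\ne s'$ in $V$, we now have

$$\frac1{k\ell^2}\le p_j\le\frac{G\ell^2}k,\qquad p_{\{i,j\}}\le\frac{G\Lambda}{k^2},\tag{1}$$

$$|A_s|\le w,\qquad|A_s\cap A_{s'}|\le\ell^4,\qquad\sum_{j\in A_s}\frac1{p_j}\le(1+2\varepsilon)M.\tag{2}$$

### A.2. The covering process

Let $N=\lceil(1+\varepsilon)L\rceil$ and $K=\lfloor(1-\varepsilon)k\rfloor$. Draw *targets* $x_1,\dots,x_N$ independently and uniformly from $V$. An *entry* is a pair $(a,j)$ of an index $a\in[N]$ and a remaining row $j$. The entries to be covered are

$$W_0=\{(a,j):j\in A_{x_a}\}.$$

The process has steps $\tau=0,\dots,\tau^*-1$, where $\tau^*=\lceil K(1-\ell^{-4})\rceil$. Put

$$u_\tau=(1-\tau/K)^\sigma,\qquad\beta_\tau=1-u_{\tau+1}/u_\tau,\qquad\theta_\tau=Nu_\tau\beta_\tau.$$

We omit the subscript $\tau$ within a step. From $1/(K-\tau)\le\beta\le\sigma/(K-\tau)$ we get

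$$\frac1k\le\beta\le\frac{3\ell^4}k,\qquad\sum_\tau\beta_\tau\le\ell,\qquad\theta\le\frac{3L}k<1,\qquad\theta w\le3\ell^3.\tag{3}$$

A *trial* is a random pair $(s,B)$, with law $P$, generated as follows. Choose $s$ uniformly from $V$. Select each row of $A_s$ independently with probability $\theta$, and give each selected row an independent uniform index in $[N]$. The resulting set of entries is $B$.

The trial is *valid* if its indices are distinct and $|B|\le r$. The cap $r=r_\tau\le\ell^4$ is chosen in Lemma 3. Given the current set $W=W_\tau$, define

$$\nu(s,B)=P(s,B)\,\frac{\mathbf 1[\text{valid}]\ \mathbf 1[B\subseteq W]}{\prod_{(a,j)\in B}up_j},\qquad\mu_E=\sum_{(s,B):\,B\supseteq E}\nu(s,B).$$

Here $E$ is a set of entries, and $\mu_\emptyset$ is the total mass. Put $\xi=\ell^{-30}$.

**Algorithm 1** One covering step

1. Starting from $\nu$, give weight zero to every trial whose column is a target, and to every trial that contains a pair $E$ with $\mu_E>\xi\beta$.
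2. Divide the remaining weights by $\max\{1,\mu_\emptyset\}$. Call the result $\nu'$, and let $\mu'_f$ be its mass on trials containing the entry $f$.
3. Draw $(s,B)$ from $\nu'$. With the remaining probability, draw no column and set $B=\emptyset$.
4. Put each $f\in B$ into $R'$ independently with probability $\min\{1,\beta/\mu'_f\}$.
5. Let $\phi_f=(\beta-\mu'_f)_+$. Put each $f\in W\setminus R'$ into $R''$ independently with probability $\phi_f/(1-\beta+\phi_f)$.
6. Set $W_{\tau+1}=W\setminus(R'\cup R'')$.

The drawn column covers the entries of $R'$. Each entry of $R''$ will cost one reserve column, so we must show that $R''$ is small. The next lemma holds whatever the weights $\nu$ turn out to be.

**Lemma 2.** *For $\tau\le\tau^*$ and every set $Z$ of at most $2\ell^4$ entries,*

$$\Pr(Z\subseteq W_\tau\mid x_1,\dots,x_N)=(1+O(\ell^{-20}))\,u_\tau^{|Z|}\,\mathbf 1[Z\subseteq W_0].$$

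*There is no error term when $|Z|=1$.*

*Proof.* Condition on the history before a step, and put $R=R'\cup R''$. Each $f\in W$ lies in $R'$ with probability $\beta-\phi_f$, and hence in $R$ with probability exactly $\beta$.

Let $f\ne f'$. By step 1, both lie in $R'$ with probability at most $\xi\beta$. The independent coin for $f$ in step 5 succeeds with probability at most $2\beta$, so $\Pr(f\in R'',f'\in R)\le2\beta^2$. Thus both lie in $R$ with probability at most $\xi\beta+4\beta^2\le2\xi\beta$.

Let $Z\subseteq W$ and $z=|Z|$. By the Bonferroni inequalities, $\Pr(Z\cap R=\emptyset)$ lies in the interval $[1-z\beta,\ 1-z\beta+z^2\xi\beta]$. So does $(1-\beta)^z$. Since $z\beta\le1/2$, the two agree within a factor $e^{2z^2\xi\beta}$. Multiply over the steps and use $\sum_\tau\beta_\tau\le\ell$. □

### A.3. Choice of the cap

For $s,s'\in V$, define

$$\gamma(s,s')=Nu\beta^2\sum_{j\in A_s\cap A_{s'}}\frac1{p_j},\qquad F(s,s')=\sum_{0\le i\le r}\frac{\gamma(s,s')^i}{i!}.$$

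**Lemma 3.** *At each step there is a cap $r\le\ell^4$ with the following properties.*

*(a) For $|E|\le1$, a trial conditioned on $B\supseteq E$ is valid with probability $1-O(\ell^{-20})$.*

*(b) For all $s$ and all $s'\ne s$,*

$$F(s,s)\le\frac{v}{k\ell^{100}},\qquad F(s,s')\le\frac{L}{G\Lambda\ell^{100}}.\tag{4}$$

*Proof.* Among at most $\ell^4$ entries, an index repeats with probability at most $\ell^8/N$. So for (a) it suffices to bound the probability that $|B|>r$. For (b), by the choice of $C$, it suffices to show that

$$F(s,s)\le(d/k)^{1-\varepsilon},\qquad F(s,s')\le(L/\Lambda)^{1-\varepsilon}.\tag{5}$$

If $L\le k/\ell^C$ and $s\ne s'$, then (1)–(3) give $\gamma(s,s')\le\theta\beta k\ell^6\le9L\ell^{10}/k\le1$. The second inequality in (5) then holds for any cap.

*Theorem 1.* Take $r=\ell^4$. Conditionally on $B\supseteq E$, we have $\mathbb E\,2^{|B|}\le2e^{\theta w}\le2e^{3\ell^3}$, which gives (a). Since $\sigma=2$, we have $u\beta^2\le4/K^2$. By (2), for all $s,s'$,

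$$\log F(s,s')\le\gamma(s,s')\le\frac{4N}{K^2}(1+2\varepsilon)M\le(1-\varepsilon)D^*.$$

This gives the first inequality in (5). It also gives the second when $L>k/\ell^C$.

*Theorem 2.* Put $h=1-\tau/K\ge\ell^{-4}$. Then

$$\theta w\le(1+\varepsilon)\frac{Nwh^\varepsilon}K\le\bar r:=(1-5\varepsilon)\frac{h^\varepsilon D}{\log Q}.$$

Take $r=(1+\varepsilon)\bar r+(50/\varepsilon)\log\ell$. Conditionally on $B\supseteq E$, we have $\mathbb E(1+\varepsilon)^{|B|}\le2e^{\varepsilon\bar r}$. Markov's inequality and $(1+\varepsilon)\log(1+\varepsilon)\ge\varepsilon$ give (a).

By (2), $\gamma(s,s)\le2\theta w\beta q\le3rQ/h$. For $b\ge1$ we have $\sum_{i\le r}\gamma^i/i!\le b^re^{\gamma/b}$. Take $b=3Q/h$, and use $h^\varepsilon\log(1/h)\le1/\varepsilon$, to get

$$\log F(s,s)\le r\log\frac{9Q}h\le(1-4\varepsilon)D\Big(1+\frac{3+1/\varepsilon}{\log Q}\Big)+\frac{300}\varepsilon\log^2\ell .$$

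This is at most $(1-\varepsilon)D$, because $Q\ge C$ and $D\ge C\log^2\ell$. □

Since $F\ge1$, (4) also gives $v\ge k\ell^{100}$ and $G\Lambda\le L\ell^{-100}$.

### A.4. Moment estimates

Expectations below include the choice of the targets.

**Lemma 4.** *At every step, with sums over entries $f$ and over pairs $E$ of entries,*

$$\mathbb E|\mu_\emptyset-1|=O(\ell^{-10}),\qquad\sum_f\mathbb E\big|\mu_{\{f\}}-\beta\mathbf 1[f\in W]\big|=O(\ell^{-7}),\qquad\sum_{E}\mathbb E\mu_E^2=O(\ell^{-82}\beta).$$

*Proof.* Let $E$ have at most two entries, with distinct indices and distinct rows, and let $J$ be its set of rows. For other pairs $\mu_E=0$. We may also assume $p_J>0$. Put

$$\pi_E=P(B\supseteq E)=p_J(u\beta)^{|E|}.$$

Given $B\supseteq E$, the column $s$ is uniform among those with $J\subseteq A_s$. Its other rows are still selected and indexed independently. Lemmas 2 and 3(a) give

$$\mathbb E\mu_E=(1+O(\ell^{-20}))\,\pi_E\qquad\text{for }|E|\le1.\tag{6}$$

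*A second moment bound.* Define $\kappa(j,j)=1/(up_j)$, and $\kappa(i,j)=p_{\{i,j\}}/(p_ip_j)$ for $i\ne j$. Let $(s,B)$ and $(s',B')$ be valid trials containing $E$. The targets are independent, so Lemma 2 gives

$$\frac{\Pr(B\cup B'\subseteq W)}{\prod_{(a,j)\in B}up_j\ \prod_{(a,j)\in B'}up_j}=(1+O(\ell^{-20}))\prod_{(a,i)\in B,\ (a,j)\in B'}\kappa(i,j).$$

The entries of $E$ contribute $\prod_{j\in J}(up_j)^{-1}$ to the last product. The other shared indices define a matching, with at most $r$ edges, between $A_s\setminus J$ and $A_{s'}\setminus J$.

Now let the two trials be independent and conditioned to contain $E$. Fix $s,s'$ and a matching with $g$ edges. The probability that its rows are all selected, with equal indices along every edge, is $(\theta^2/N)^g$. We sum over matchings, treating edges $(j,j)$ and edges $(i,j)$ with $i\ne j$ separately.

- Edges of the first kind have weight $\theta^2\kappa(j,j)/N=Nu\beta^2/p_j$. They contribute a factor at most $F_J(s,s')$. Here $F_J=1$ if $A_s\cap A_{s'}=J$, and $F_J=F$ otherwise.
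- Edges of the second kind have $\kappa(i,j)\le G\Lambda\ell^4$ by (1). They contribute a factor at most $\exp(\theta^2w^2G\Lambda\ell^4/N)=1+O(\ell^{-20})$.

Therefore

$$\mathbb E\mu_E^2\le(1+O(\ell^{-20}))\,\frac{\pi_E^2}{\prod_{j\in J}up_j}\ \mathbb E_{s,s'}F_J(s,s'),\tag{7}$$

where $s,s'$ are independent and uniform among the columns whose sets contain $J$.

*At most one entry.* The probability that $s=s'$ is $1/(vp_J)\le k\ell^2/v$. By (1), a given row outside $J$ lies in $A_{s'}$ with probability at most $G\Lambda\ell^2/k$. So $A_s\cap A_{s'}\ne J$ with probability at most $G\Lambda\ell^5/L$. By (4),

$$\mathbb E_{s,s'}F_J\le1+\ell^{-98}+\ell^{-95}.$$

For $E=\emptyset$, (6) and (7) now give $\mathbb E(\mu_\emptyset-1)^2=O(\ell^{-20})$. This proves the first claim.

For $f=(a,j)$, we have $\Pr(f\in W)=up_j$, and $\mu_{\{f\}}=0$ unless $f\in W$. So (6) and (7) give

$$\mathbb E\big(\mu_{\{f\}}-\beta\mathbf 1[f\in W]\big)^2=O(\ell^{-20})\beta^2up_j.$$

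By the Cauchy–Schwarz inequality on the event $f\in W$, the expected absolute deviation is $O(\ell^{-10})\beta up_j$. Since $\sum_f\beta up_j\le\theta w\le3\ell^3$, the second claim follows.

*Two entries.* By (1), (3) and (4),

$$p_J\,\mathbb E_{s,s'}F_J\le\frac{G\Lambda}{k^2}\max_{s\ne s'}F(s,s')+\frac1v\max_sF(s,s)\le\frac2{k\ell^{100}}\le2\ell^{-100}\beta.$$

Also $\beta/p_j\le3\ell^6$. Hence (7) gives $\mathbb E\mu_E^2=O(\ell^{-88}\beta)\,\pi_E$. Finally, $\sum_E\pi_E\le(\theta w)^2\le9\ell^6$. □

**Lemma 5.** *At every step, $\mathbb E|R''|=O(\ell^{-6})$.*

*Proof.* We first bound the mass $\mu^-$ removed in step 1 of Algorithm 1.

The trials containing a pair with $\mu_E>\xi\beta$ have mass at most $\sum_E\mu_E^2/(\xi\beta)$. By Lemma 4, this has expectation $O(\ell^{-52})$.

Next fix a valid trial $(s,B)$. Requiring $x_a=s$ multiplies $\Pr(B\subseteq W_0)$ by $1/(vp_j)$ if $(a,j)\in B$, and by $1/v$ if $B$ does not use the index $a$. By Lemma 2, the trials whose column is a target have expected mass at most $2(N+k\ell^6)/v=O(\ell^{-94})$. Thus $\mathbb E\mu^-=O(\ell^{-52})$.

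We have $\nu'\le\nu$, and their total masses differ by at most $\mu^-+|\mu_\emptyset-1|$. A valid trial has at most $\ell^4$ entries. Hence

$$\sum_{f\in W}\phi_f\le\sum_{f\in W}|\mu_{\{f\}}-\beta|+\ell^4\big(\mu^-+|\mu_\emptyset-1|\big).$$

The left side is the conditional expectation of $|R''|$. Lemma 4 completes the proof. □

### A.5. Completing the cover

Let $S$ consist of the following columns:

- the at most $K\le(1-\varepsilon)k$ columns drawn by Algorithm 1;
- the set $S_0$, of size $O(k/\ell)$;
- the helpers of the targets, at most $Nw/\ell^4\le2k/\ell$ in all;
- a reserve column for each rare row removed from a target, for each entry ever placed in $R''$, and for each entry of $W_{\tau^*}$.

Every one of every target lies in a column of $S$.

Consider the last group. The rare rows contribute at most $Nk/(L\ell)\le2k/\ell$ columns in expectation. The sets $R''$ contribute $O(k\ell^{-6})$ by Lemma 5. The set $W_{\tau^*}$ contributes at most $Nwu_{\tau^*}\le2k/\ell$. By Markov's inequality, $|S|\le k$ with probability $1-o(1)$.

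Call an index $a$ *spoiled* if $x_a$ equals $x_b$, or is a helper of $x_b$, for some $b\ne a$. The targets are independent, so this has probability at most $(N+2k/\ell)/v\le\ell^{-100}$. Thus at least $L$ indices are unspoiled with probability $1-o(1)$.

Fix an outcome in which both events occur, and let $T$ consist of $L$ unspoiled targets. They are distinct and are not helpers of any target. They are not reserve columns or members of $S_0$, by the definition of $V_0$. They were never drawn, by step 1 of Algorithm 1.

So $S$ and $T$ are disjoint, $|S|\le k$, $|T|=L$, and no row separates $T$ from $S$. Hence $A$ is not $(k,L)$-list-disjunct, which proves Theorems 1 and 2. □
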